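# The Critical Correction Weight in Accelerated Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated mirror descent algorithm of Krichene, Bayen and Bartlett contains a correction step whose weight $\gamma$ does not appear in the underlying ODE. We determine how small $\gamma$ can be for convex objectives with Lipschitz gradient. Suppose that the mirror operator is $M$-Lipschitz, the regularizer lies between $\frac{\ell_R}2\|\cdot\|^2$ and $\frac{L_R}2\|\cdot\|^2$, and the averaging parameter is $r\ge3$. The worst-case threshold is

$$\gamma_c=\tfrac12ML_R\big(1+\sqrt{1-\ell_R/L_R}\big).$$

For $\gamma>\gamma_c$ and small steps, the $O(1/k^2)$ rate holds in every norm and on every closed convex set. For $0<\gamma<\gamma_c$, there is one strongly convex function on $\mathbb R^5$, with one starting point, on which the algorithm fails to converge for every step size up to any prescribed bound. The regularizer in this example is quadratic if $\gamma<ML_R/2$, and depends on the step size otherwise. On compact sets, the rate is $O(1/k)$ for every $\gamma>0$ and small steps. Below $\gamma_c$, this rate is attained up to a factor $\log^3k$, by instances that depend on $k$ and have dimension $O(k\log k)$. We do not treat $\gamma=\gamma_c$.

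## 1 Introduction

Accelerated methods can be designed by finding an ODE with a Lyapunov function and then discretizing it. Building on Su et al. [2016], Krichene et al. [2015] did this for constrained convex problems. Their system

$$\dot Z=-\tfrac tr\nabla f(X),\qquad \dot X=\tfrac rt\big(\nabla\psi^*(Z)-X\big)$$

minimizes $f$ at the rate $O(1/t^2)$. Their discretization, with $t=k\sqrt s$, adds a correction step of weight $\gamma s$, and has the rate $O(1/k^2)$ when $\gamma\ge ML_R$ and $s$ is small.

The correction moves the iterate by $O(s)$, while the averaging step moves it by $O(\sqrt s)$. So the ODE does not depend on $\gamma$, and one might expect any $\gamma>0$ to work once $s$ is small enough. We ask how much correction is really needed, and what happens with less.

In the unconstrained Euclidean case, Shi et al. [2022] proved acceleration for a closely related scheme when its gradient correction coefficient exceeds $1/2$. The value $1/2$ corresponds to the optimized gradient method of Kim and Fessler [2016]. On the negative side, Lessard et al. [2016] and Goujaud et al. [2023] constructed cycles of the heavy-ball method, from piecewise linear gradients and roots of unity respectively. We borrow both ideas. In those examples the momentum is constant, and the function is chosen after the step size. See also Pasechnyuk-Vilensky and Takáč [2026] on discretizations of the heavy-ball flow for strongly convex functions.

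Our positive result covers general norms, constraints and regularizers, and shows that the threshold depends on the conditioning of the regularizer. Our first negative result fixes the function before the step size. On compact sets, cycles cannot be the obstruction, because the algorithm converges. There we show that acceleration is lost by a different mechanism: a fast oscillation feeds energy to slower ones, in which the mirror operator is saturated.

Section 2 states the results, Section 3 proves the upper bounds, and Sections 4 to 6 construct the examples.

## 2 The correction weight $\gamma$

Let $E$ be a finite-dimensional normed space and $\mathcal X\subset E$ a closed convex set. We assume throughout that:

- $f$ is convex, $\nabla f$ is $L_f$-Lipschitz, and $f$ attains its minimum $f^\star$ over $\mathcal X$ at $x^\star$.
- $\psi$ is closed and convex with domain $\mathcal X$, its conjugate is finite and differentiable, and $\nabla\psi^*:E^*\to\mathcal X$ is $M$-Lipschitz.
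- $R$ is *admissible*: $\frac{\ell_R}2\|x'-x\|^2\le R(x',x)\le\frac{L_R}2\|x'-x\|^2$ with $\ell_R>0$, and the minimum in line 5 below is attained.

**Algorithm 1** (accelerated mirror descent, with step size $s$, weight $\gamma>0$ and $r\ge3$)

1. Initialize $\tilde x_0=y_0=x_0=\nabla\psi^*(z_0)$.
2. **for** $k=0,1,\dots$ **do**
3. $\quad x_{k+1}=\lambda_ky_k+(1-\lambda_k)\tilde x_k$, with $\lambda_k=\frac r{r+k}$, and $g_{k+1}=\nabla f(x_{k+1})$
4. $\quad z_{k+1}=z_k-\frac{ks}rg_{k+1}$ and $y_{k+1}=\nabla\psi^*(z_{k+1})$
5. $\quad\tilde x_{k+1}\in\arg\min_{x\in\mathcal X}\ \gamma s\langle g_{k+1},x\rangle+R(x,x_{k+1})$

Line 4 is the dual form of the mirror step, as used in the proof of Lemma 2 of Krichene et al. [2015]. Define

$$q=\sqrt{1-\ell_R/L_R},\qquad\gamma_c=\tfrac{1+q}2ML_R,$$

$$D_k=\psi(x^\star)+\psi^*(z_k)-\langle z_k,x^\star\rangle\ge0,\qquad B=\tfrac{r^2}sD_0+f(x_0)-f^\star.$$

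When $x^\star=\nabla\psi^*(z^\star)$, $D_k$ is the Bregman divergence $D_{\psi^*}(z_k,z^\star)$.

**Theorem 1.** *Suppose that either*

*(i) $\gamma>\gamma_c$ and $\gamma sL_f\le\min\{\ell_R,\ 2(1+q)L_R(1-\gamma_c/\gamma)\}$, or*

*(ii) $R$ is the Bregman divergence of a convex function $\phi$ with $L_R$-Lipschitz gradient on $E$, $\gamma>ML_R/2$, and $\gamma sL_f\le\ell_R(2-ML_R/\gamma)$.*

*Then $f(\tilde x_k)-f^\star\le B/k^2$ for all $k\ge1$.*

For $\gamma\ge ML_R$, the step size condition in (i) reduces to $\gamma sL_f\le\ell_R$, so the original guarantee is a special case.

**Theorem 2.** *If $\mathcal X$ has diameter $\Omega<\infty$, $\gamma>0$ and $\gamma sL_f\le\ell_R/2$, then for all $k\ge3$,*

$$f(\tilde x_k)-f^\star\le\frac{4B}{k^2}+\frac{r^2L_f\Omega^2}k.$$

In the next two theorems, $r,L_f,M,\ell_R,L_R$ are arbitrary and fixed. The norm is the Euclidean norm $|\cdot|$, $\psi=|x|^2/(2M)$ on $\mathcal X$, and $z_0=x_0/M$.

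**Theorem 3.** *Let $0<\gamma<\gamma_c$ and $\bar s>0$. There are a strongly convex $f$ on $\mathcal X=\mathbb R^5$ and a point $x_0$ such that, for every $s\in(0,\bar s]$, there is an admissible $R$ for which $f(\tilde x_k)\not\to f^\star$.*

**Theorem 4.** *Let $0<\gamma<\gamma_c$ and $s>0$. There is $c>0$ such that, for every sufficiently large $N$, there are a closed convex subset $\mathcal X$ of the unit ball in dimension $O(N\log N)$, a function $f$ with $\nabla f(x^\star)=0$, a point $x_0\in\mathcal X$ and an admissible $R$ for which*

$$f(\tilde x_N)-f^\star\ge\frac c{N\log^3N}.$$

In Theorem 4, $B$ is bounded independently of $N$. In both theorems, $R$ is continuous, and convex in its first argument. If $\gamma<ML_R/2$, it is simply $\frac{L_R}2|x'-x|^2$. Thus both thresholds in Theorem 1 are sharp.

## 3 Proof of Theorems 1 and 2

By Lemma 6 in the supplement of Krichene et al. [2015], $D_{\psi^*}(z_k,z_{k+1})\ge\|y_{k+1}-y_k\|^2/(2M)$. Expanding the divergence gives

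$$\frac{ks}r\langle g_{k+1},y_{k+1}-x^\star\rangle+\frac{\|y_{k+1}-y_k\|^2}{2M}\le D_k-D_{k+1}.\tag{1}$$

As in linear coupling [Allen-Zhu and Orecchia, 2017], the progress of the correction must pay for the mirror step. The following lemma shows where $\gamma_c$ comes from.

**Lemma 1.** *Under the assumptions of Theorem 1, let $\tilde x$ be the result of line 5 at $x\in\mathcal X$, and let $g=\nabla f(x)$. Then for all $x'\in\mathcal X$,*

$$f(\tilde x)\le f(x)+\langle g,x'-x\rangle+\frac{\|x'-x\|^2}{2Ms}.$$

*Proof.* Let $\rho=\|\tilde x-x\|$ and $\sigma=\|x'-x\|$. Since $f(\tilde x)\le f(x)+\langle g,\tilde x-x\rangle+L_f\rho^2/2$, it suffices to show that

$$S:=\gamma s\langle g,\tilde x-x'\rangle-\frac{\gamma\sigma^2}{2M}\le-\frac{\gamma sL_f}2\rho^2.\tag{2}$$

(i) Comparing $\tilde x$ with $(1-t)\tilde x+tx'$ in line 5, for $0<t\le1$, gives

$$\gamma s\langle g,\tilde x-x'\rangle\le\frac{L_R(\rho+t(\sigma-\rho))^2-\ell_R\rho^2}{2t}.$$

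If $\sigma>(1+q)\rho$, take $t=q\rho/(\sigma-\rho)$, or let $t\to0$ if $q\rho=0$. Maximizing over $\sigma$, we get

$$S\le(1+q)L_R\rho(\sigma-\rho)-\frac{\gamma\sigma^2}{2M}\le-(1+q)L_R\Big(1-\frac{\gamma_c}\gamma\Big)\rho^2.$$

If $\sigma\le(1+q)\rho$, take $t=1$. The resulting bound on $S$ is affine in $\sigma^2$. It equals $-\ell_R\rho^2/2$ at $\sigma=0$, and agrees with the middle expression above at $\sigma=(1+q)\rho$. Thus (2) holds in both cases.

(ii) Let $\xi=\nabla\phi(\tilde x)-\nabla\phi(x)$ and $p=\langle\xi,\tilde x-x\rangle$. Then $p\ge\ell_R\rho^2$, and $\|\xi\|_*^2\le L_Rp$ by cocoercivity. Optimality of $\tilde x$ gives $\gamma s\langle g,\tilde x-x'\rangle\le\|\xi\|_*\sigma-p$. Hence $S\le-(1-\frac{ML_R}{2\gamma})p$, which implies (2). ∎

*Proof of Theorem 1.* Let $\tilde\delta_k=f(\tilde x_k)-f^\star$. Apply Lemma 1 at $x_{k+1}$ with $x'=\lambda_ky_{k+1}+(1-\lambda_k)\tilde x_k$. By convexity,

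$$\tilde\delta_{k+1}\le(1-\lambda_k)\tilde\delta_k+\lambda_k\langle g_{k+1},y_{k+1}-x^\star\rangle+\frac{\lambda_k^2\|y_{k+1}-y_k\|^2}{2Ms}.$$

Multiplying by $k(k+r)$ and using (1),

$$k(k+r)\tilde\delta_{k+1}\le k^2\tilde\delta_k+\tfrac{r^2}s(D_k-D_{k+1}).$$

For $k\ge1$ we have $k(k+r)\ge(k+1)^2$, so $k^2\tilde\delta_k+r^2D_k/s$ is nonincreasing. Finally $D_1=D_0$, and Lemma 1 with $x'=x=x_0$ gives $f(\tilde x_1)\le f(x_0)$. ∎

*Proof of Theorem 2.* The argument is of conditional gradient type, as in Lan [2013]. Let $\delta_k=f(x_k)-f^\star$ and $d_k=\tilde x_k-x_k$. Comparing $\tilde x_k$ with $x_k$ in line 5 gives $\langle g_k,d_k\rangle\le-L_f\|d_k\|^2$, so $f(\tilde x_k)\le f(x_k)$. Since $x_{k+1}-x_k=\lambda_k(y_k-x_k)+(1-\lambda_k)d_k$, smoothness and convexity give

$$\delta_{k+1}\le(1-\lambda_k)\delta_k+\lambda_k\langle g_k,y_k-x^\star\rangle+L_f\lambda_k^2\Omega^2.$$

By (1),

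$$(k-1)(k+r)\delta_{k+1}\le k(k-1)\delta_k+\tfrac{r^2}s(D_{k-1}-D_k)+r^2L_f\Omega^2.$$

Put $S_k=k(k-1)\delta_k+r^2D_{k-1}/s$. For $k\ge3$ we obtain $S_{k+1}\le S_k+r^2L_f\Omega^2$. Since $y_1=x_1$, we have $\delta_2\le\delta_1$, and the case $k=2$ gives $S_3\le\frac65(2B+r^2L_f\Omega^2)$. Thus $S_k\le\frac{12}5B+(k-1)r^2L_f\Omega^2$, and the claim follows. ∎

## 4 Reduction to a Euclidean recursion

**Lemma 2.** *Let $0<\gamma<\gamma_c$. There is $\gamma'\in(0,\frac12)$ such that, for every $f$ on a Euclidean space and every $s$, some admissible $R$ makes line 5 return $x-\gamma'Ms\nabla f(x)$ whenever this point is feasible.*

*Proof.* If $\gamma<ML_R/2$, take $R=\frac{L_R}2|x'-x|^2$. Otherwise $q>0$, and we can choose $\kappa\in(\frac1{1+q},1)$ with $\gamma':=\kappa\gamma/(ML_R)<\frac12$. Set $\rho=\gamma'Ms|\nabla f(x)|$, $t=|x'-x|$, and

$$R(x',x)=L_R\max\Big\{\tfrac{1-q^2}2t^2,\ (1+q)\rho t-\tfrac{(1+q)^2}2\rho^2\Big\}.$$

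The second branch is tangent to $t^2/2$, so $R$ is admissible. The claim is clear if $\rho=0$. If $\rho>0$, the branches cross at $t=\rho$, with slopes $(1-q^2)\rho$ and $(1+q)\rho$. The number $\gamma s|\nabla f(x)|/L_R=\rho/\kappa$ lies strictly between these slopes. So the unique unconstrained minimizer is the step of length $\rho$ along $-\nabla f(x)$. ∎

Rename $Mz_k$, $Ms$ and $\gamma'$ as $z_k$, $s$ and $\gamma$. It now suffices to construct examples, with $0<\gamma<\frac12$, for the recursion

$$x_{k+1}=\frac{ry_k+k\tilde x_k}{r+k},\qquad z_{k+1}=z_k-\frac{ks}rg_{k+1},\qquad\tilde x_{k+1}=x_{k+1}-\gamma sg_{k+1}.\tag{3}$$

Here $z_0=\tilde x_0=x_0$, $y_k$ is the projection of $z_k$ on $\mathcal X$, and we must check that $\tilde x_k\in\mathcal X$.

## 5 Proof of Theorem 3

Without constraints, $y_k=z_k$. In terms of $v_k=x_{k+1}-\tilde x_k$, (3) reads

$$v_k=\frac{(k-1)v_{k-1}-(k-1-\gamma r)sg_k}{k+r},\qquad x_{k+1}=x_k-\gamma sg_k+v_k.\tag{4}$$

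In one dimension, with $g_k=G(x_k)$, the map $(x_k,v_{k-1})\mapsto(x_{k+1},v_k)$ tends to

$$T_s(x,v)=\big(x+v-(1+\gamma)sG(x),\ v-sG(x)\big).$$

Where $sG'=a\in(0,1]$, the Jacobian of $T_s$ has determinant $1-\gamma a$ and trace $2-(1+\gamma)a$. It is therefore *stable*: its spectral radius is less than one.

We need two auxiliary lemmas. The first builds an oscillator that one late kick sends into an attracting cycle. The second builds a clock that lets a fixed function deliver the right kick for each step size.

**Lemma 3.** *There are $0<\mu\le1\le L$ and $s_0\in(0,1]$, depending only on $\gamma$, with the following property. For each $\sigma\in(0,s_0]$ there are $G:\mathbb R\to\mathbb R$, a compact set $A\not\ni0$, a number $\kappa$, an integer $K\ge2$ and an open interval $U\ni\sigma$ such that:*

*(i) all difference quotients of $G$ lie in $[\mu,L]$, and $G(x)=x$ outside $A$;*

*(ii) if $s\in U$ and (4) is run from $x_K=v_{K-1}=0$, with $g_K=\kappa$ and $g_k=G(x_k)$ for $k>K$, then $x_k\in A$ for all $k>K$, and $\tilde x_k\not\to0$.*

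*Proof.* For small $\sigma$, choose $\theta=\pi/n$, with $n$ an integer, such that $c=2(1-\cos\theta)/\sigma\in[1,4]$. Write $be^{i\alpha}=1+\gamma(1-e^{-i\theta})$ and $\varphi=\theta/4-\alpha/2$. As $\sigma\to0$,

$$b\to1,\qquad\alpha/\theta\to\gamma,\qquad\varphi/\theta\to(1-2\gamma)/4.$$

Since $0<\gamma<\frac12$, we have $0<\varphi<\varphi+\alpha<\theta/2$ for small $\sigma$. Define the periodic sequences

$$w_k=\sin(k\theta+\varphi),\qquad\hat v_k=w_{k+1}-w_k,\qquad\hat x_k=w_k+\gamma\hat v_{k-1}=b\sin(k\theta+\varphi+\alpha).$$

We have $\hat v_k-\hat v_{k-1}=-\sigma cw_k$. So $(\hat x_k,\hat v_{k-1})$ is an orbit of $T_\sigma$ whenever $G(\hat x_k)=cw_k$.

To see that these data are monotone, fold the angles into $[-\pi/2,\pi/2]$. The data become

$$\big(b\sin(j\theta\pm(\varphi+\alpha)),\ c\sin(j\theta\pm\varphi)\big),$$

with one point for each cell between consecutive multiples of $\theta/2$. The angles of adjacent points are symmetric about their common cell boundary. Hence the slopes between adjacent points alternate between the two values

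$$\frac cb\Big(\frac{\sin\varphi}{\sin(\varphi+\alpha)}\Big)^{\pm1}.$$

Insert the node $(w_0,0)$ between the two central points $\pm(b\sin(\varphi+\alpha),c\sin\varphi)$. By the limits above, all slopes are still bounded above and below by positive constants depending only on $\gamma$.

Translate $w_0$ to the origin. After relaxing these constants, we can interpolate the nodes by a function $G$ that has slope one near every node and equals the identity far away. Let $A\not\ni0$ be a compact set containing the support of $G-\mathrm{id}$ and a neighborhood of the translated $\hat x_k$. This gives (i).

The translated cycle contains the state $((1+\gamma)\hat v_0,\hat v_0)$. With $\kappa=-\hat v_0/\sigma$, the state $(x_{K+1},v_K)$ is within $O(|s-\sigma|+1/K)$ of it. Near every point of the cycle, $T_\sigma$ is affine with the same stable linear part, so it contracts in a suitable norm. There, step $k$ of (4) differs from $T_\sigma$ by $O(|s-\sigma|+1/k)$. For $U$ small and $K$ large, the iterates therefore stay as close to the cycle as we wish. On the cycle, $\tilde x$ equals $\gamma\hat v_0\ne0$ once per period, which proves (ii). ∎

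Let $p_k(a)$ be the iterate $x_k$ of (3) for $f=x^2/2$, $x_0=1$ and $s=a$. With $u_k=x_{k+1}-x_k$, eliminating $z_k$ gives

$$(k+r)u_k-(k-1)(1-\gamma a)u_{k-1}+a(k-1+\gamma)x_k=0.\tag{5}$$

In particular, $p_k$ is a polynomial of degree exactly $k-1$.

**Lemma 4.** *There are $\mu_1,\mu_2,\mu_3\in(0,1)$ such that the points $\zeta_k(s)=(p_k(s\mu_i))_{i\le3}$ have the following property. If $K\ge2$, $I\subset(0,1]$ is compact and $I'\supset I$ is open, then $\zeta_K(I)$ is disjoint from the closure of*

$$\{0\}\cup\{\zeta_k(s):k\ge1,\ 0<s\le1,\ (k,s)\notin\{K\}\times I'\}.$$

*Proof.* We first find the limits of $p_k(a)$ as $k\to\infty$. Write $p_k(a)=\sum_jb_{k,j}(-a)^j$. By (3), $b_{k,0}=1$ and, for $j\ge1$,

$$(k+r)b_{k+1,j}-kb_{k,j}=\sum_{i\le k}(i-1)b_{i,j-1}+\gamma kb_{k,j-1}.$$

By induction, $b_{k,j}\ge0$ and $k^{-2j}b_{k,j}\to b_j$, where $b_j=b_{j-1}/(2j(2j+r))$. For $a=-\tau/k^2$, each of the first $k$ steps of (3) multiplies $\max(x,z)$ by at most $1+O_\tau(1/k)$. So $p_k(-\tau/k^2)$ is bounded for every $\tau>0$, which justifies taking limits termwise.

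Consequently, if $k\to\infty$ and $k^2a\to t^2$, then

$$x_k\to X(t)=P(t^2),\qquad\text{where }P(\tau)=\sum_jb_j(-\tau)^j.$$

In the same way, $z_k\to X+t\dot X/r$. The function $X$ is a multiple of $t^{-r/2}J_{r/2}(t)$, with $J_{r/2}$ the Bessel function, so $X^2+\dot X^2\to0$ as $t\to\infty$.

Next, we claim that $p_k(a)\to0$ when $k^2a\to\infty$ and $a\le1$. If $a$ has a positive limit, this follows from stability. Suppose that $a\to0$, and set

$$m_k=\frac{k+r+(k-1)(1-\gamma a)}{2a(k-1+\gamma)},\qquad H_k=m_ku_k^2+x_kx_{k+1}.$$

The sequence $m_k$ decreases and exceeds $\frac12$, so $H_k\ge x_k^2/2$. Multiplying (5) by $u_k+u_{k-1}$ shows that $H_k\le H_{k-1}$. At $k=\lfloor t/\sqrt a\rfloor$ we have $H_k\to X(t)^2+\dot X(t)^2$. Letting $t\to\infty$ proves the claim.

Thus every sequence of functions $\mu\mapsto p_k(s\mu)$ on $(0,1)$, with $s\le1$, has a subsequence converging pointwise to one of

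$$p_k(s\,\cdot)\ \ (k\ge2,\ s>0),\qquad P(\tau\,\cdot)\ \ (\tau>0),\qquad0,\qquad1.$$

These form countably many analytic families with at most one parameter. A member of the first kind differs from every other member, since its degree and leading coefficient determine $(k,s)$, and $P$ is not a polynomial. It suffices to find three points that distinguish all such pairs. We use a dimension count, as in Sontag [2002].

Let $F(s,s',\mu)$ be the difference of two of the families. If $F(s,s',\cdot)\not\equiv0$, each of its zeros is a simple zero of some derivative $\partial_\mu^jF$. By the implicit function theorem, these zeros lie on countably many smooth graphs over $(s,s')$. The bad triples $(\mu_1,\mu_2,\mu_3)$ therefore lie in countably many smooth images of open subsets of $\mathbb R^2$, and form a null set. ∎

*Proof of Theorem 3.* Write $(0,s_0]$ as a union of nondegenerate intervals $I_j=[s_{j+1},s_j]$, $j\ge0$, each contained in an interval $U$ of Lemma 3. Let $G_j,A_j,\kappa_j,K_j$ be the corresponding data. Choose open intervals $I_j'\supset I_j$ that are pairwise disjoint among indices of equal parity.

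By Lemma 4, there is a smooth compactly supported function $\beta_j$ on $\mathbb R^3$ that equals one on $\zeta_{K_j}(I_j)$, and vanishes near $0$ and near every $\zeta_k(s)$ with $s\le 1$ and $(k,s)\notin\{K_j\}\times I_j'$. For $(\xi_0,\xi_1,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^3$, define

$$f=F_0(\xi_0)+F_1(\xi_1)+\frac12\sum_{i=1}^3\mu_i\zeta(i)^2+\sum_j\varepsilon_j\kappa_j\beta_j(\zeta)\sin\xi_{j\bmod2}.$$

Here $F_e'(\xi)=\varepsilon_jG_j(\xi/\varepsilon_j)$ on $\varepsilon_jA_j$ for $j\equiv e\pmod 2$, and $F_e'(\xi)=\xi$ elsewhere. Let $\varepsilon_j>0$ decrease so fast that the sets $\varepsilon_jA_j$ lie in disjoint annuli, and the $C^2$ norms of the terms of the last sum add up to at most $\frac12\min(\mu,\mu_1,\mu_2,\mu_3)$. Then $f$ is strongly convex, its gradient is $(L+1)$-Lipschitz, and its minimizer is $0$.

Start from $(0,0,1,1,1)$ with $s\in I_j$. We claim by induction that the last three coordinates of $x_k$ equal $\zeta_k(s)$. As long as they do, each oscillator $\xi_e$ meets its coupling terms at most once. Up to and including that step it is at $0$, where the sine vanishes. So the coupling never acts on $\zeta$, which proves the claim.

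The oscillator $\xi_{j\bmod2}$ therefore rests until step $K_j$, receives the gradient $\varepsilon_j\kappa_j$, and then follows the trajectory of Lemma 3(ii), scaled by $\varepsilon_j$. Hence $f(\tilde x_k)\not\to f^\star$.

Finally, we may decrease $s_0$ beforehand so that $(L+1)s_0\le L_f\bar s$, and multiply $f$ by $s_0/\bar s$. ∎

## 6 Proof of Theorem 4

Replacing $f$ by $sf$, we take $s=1$ and seek a function with $\Lambda$-Lipschitz gradient, where $\Lambda=sL_f$ is computed with the original $s$. We prescribe a trajectory of (3) and values $f_k$, for $1\le k\le N$. We add an index $\star$ with $x_\star=g_\star=0$ and $f_\star=0$, and treat it as time $-\infty$.

By the interpolation theorem of Taylor et al. [2017], a convex function with $\Lambda$-Lipschitz gradient matches these finitely many points, gradients and values if and only if

$$Q(j,k):=f_j-f_k-\langle g_k,x_j-x_k\rangle-\frac{|g_j-g_k|^2}{2\Lambda}\ge0\quad\text{for all }j\ne k.\tag{6}$$

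The quantity $Q$ is additive over orthogonal blocks of coordinates. All but one of our blocks are *pulse trains*, defined as follows.

Let $n\ge2$, and let $u:\mathbb Z\to[0,\infty)$ be supported in $\{1,\dots,n-1\}$. Put $u'(t)=u(t)-u(t-1)$, and assume $U:=\max|u'|\le1$. Given amplitudes $a_l\ge0$, define coordinates $l=1,\dots,N$ by

$$z_k(l)=a_lu(k-l),\qquad y_k(l)=\min\{z_k(l),a_l\},\qquad g_k(l)=-\frac{ra_lu'(k-l)}{k-1},$$

with $g_1=0$. Let $x_k$ and $\tilde x_k$ follow (3) from $0$. Finally, put

$$w=\min(u,1)+\gamma u',\qquad C(h)=\sum_tu(t)w(t+h).$$

**Lemma 5.** *For all $k,l$, we have $|g_k(l)|\le rUa_l/l$ and $|x_k(l)|\le2rna_l/l$. Suppose further that $n/k\le\varepsilon\le\frac12$, and that $a_l^2\le\alpha$ and $|a_l^2-a_k^2|\le\varepsilon\alpha$ for $k-n\le l\le k$. Then for every $j$, with $H=\min(|j-k|,n)$,*

$$-\langle g_k,x_j-x_k\rangle=\frac{r^2}{k(k-1)}\Big[a_k^2\big(C(0)-C(j-k)\big)+O(\varepsilon\alpha nUH)\Big],$$

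*where the implied constant depends only on $r$.*

*Proof.* By (3), for $i\ge2$,

$$x_{i+1}(l)=\frac i{i+r}x_i(l)+\frac{ra_l}{i+r}\Big[\min(u(i-l),1)+\frac{\gamma i}{i-1}u'(i-l)\Big].$$

The bracket vanishes unless $l<i\le l+n$, and is at most $2$ in absolute value. This bounds $x_k(l)$, and the bound on $g_k(l)$ is immediate.

The vector $g_k$ is supported on $k-n\le l<k$. For these $l$ and for $|i-k|\le n$,

$$x_{i+1}(l)-x_i(l)=\frac{ra_l}k\big[w(i-l)+O(\varepsilon)\big].$$

Pair this with $g_k$, use $\sum_tu'(t)w(t+h)=C(h)-C(h+1)$, and sum over $i$. This proves the formula for $|j-k|\le n$.

For $|h|\ge n$ we have $C(h)=0$, and for $j\le k-n$ we have $\langle g_k,x_j\rangle=0$. Comparing the cases $j=k\pm n$ shows that $\langle g_k,x_{k+n}\rangle$ has the size of the error term. For $j>k+n$, the restriction of $x_j$ to the support of $g_k$ is that of $x_{k+n}$, multiplied by a number in $[0,1]$. The remaining cases follow. ∎

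The next lemma is the only place in this section where $\gamma<\frac12$ is essential. It provides a fast oscillation with uniform slack in (6).

**Lemma 6.** *There are $n$ and $k_1$ such that the following holds for each $b>0$. The train with $u(t)=\sin^2(\pi t/n)$ on $[0,n]$ and $a_l=bl/N$ admits values $f_k\ge0$ for which $Q(j,k)\ge c_0/N^2$ for all distinct $j,k\in\{k_1,\dots,N\}\cup\{\star\}$, and $Q(j,k)\ge-C_0/N^2$ for all other pairs. The constants $c_0,C_0>0$ do not depend on $N$.*

*Proof.* Let $V(h)=\frac12|u(\cdot+h)-u|^2$. The superlevel sets of $u$ are nested intervals, so the autocorrelation of $u$ is nonincreasing in $|h|$, and $V$ is nondecreasing in $|h|$. Since $w=u+\gamma u'$ and $\sqrt{V(h-1)}\le\sqrt{V(h)}+\sqrt{V(1)}$, for $h\ne0$ we have

$$\begin{aligned}C(0)-C(h)&=(1+\gamma)V(h)-\gamma V(h-1)+\gamma V(1)\\&\ge V(h)-2\gamma\sqrt{V(h)V(1)}\ \ge\ (1-2\gamma)V(h).\end{aligned}$$

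The slope of $u$ on $[n/8,3n/8]$ is at least of order $1/n$. So for large $n$, $V(h)$ is at least of order $\min(|h|,n)^2/n$. The second differences of $u$ are $O(n^{-2})$, and therefore

$$|u'(\cdot+h)-u'|^2=O(n^{-2})V(h),\qquad|u'|^2=O(n^{-2})|u|^2.$$

Take $f_k=\frac12(rb/N)^2|u|^2$ for $k\ne\star$, and apply Lemma 5 with $\alpha=a_k^2$ and $\varepsilon=2n/k$. For distinct $j,k\ge k_1$,

$$(N/rb)^2Q(j,k)\ge\Big(1-2\gamma-O\big(\tfrac1{\Lambda n^2}\big)\Big)V(j-k)-o(1),$$

where $o(1)\to0$ uniformly as $k_1\to\infty$ with $n$ fixed. If one index is $\star$, then $C(0)\ge|u|^2$ gives the lower bound $(\frac12-O(\frac1{\Lambda n^2}))|u|^2-o(1)$. Choosing $n$ and then $k_1$ large proves the first claim.

The second claim holds because all entries of $x_j$ and $g_k$ are $O(1/N)$, and $g_k$ has at most $n$ nonzero entries. ∎

We now use this slack to raise the objective. We switch on saturated trains at dyadic scales, one after another, so that the earlier ones absorb the errors of the later ones.

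**Lemma 7.** *For each sufficiently small $\delta>0$ and all large $N$, there is a direct sum of $O(\log N)$ pulse trains, with values $f_k\ge0$, such that:*

*(i) $Q(j,k)\ge-o(N^{-2})$ uniformly in $j,k$;*

*(ii) $|y_k|^2\le\delta$, $|g_k|=o(1/N)$ uniformly in $k$, and $\tilde x_k(l)\le a_l$ in every coordinate;*

*(iii) $f_N\ge c/(N\log^3N)$, with $c>0$ independent of $N$.*

*Proof.* Set

$$J=\lceil\log_2N\rceil,\qquad\eta=\delta/J,\qquad T=\lfloor N/(2J)\rfloor,\qquad m=\frac{r^2\delta\eta}{JN^2}.$$

Take an even integer $n_1\in[\frac1{\delta\eta},\frac2{\delta\eta}]$. Let $n_i=2^{i-1}n_1$ for $i\le I$, where $\delta T/2<n_I\le\delta T$. Then $I\le J$, and the times $l_i=N-(I-i)T$, $0\le i\le I$, are at least $N/2$.

Let $\theta_i(l)$ be $0$ for $l\le l_{i-1}$, be $1$ for $l\ge l_i$, and be affine in between. Train $i$ has length $n_i$ and data

$$u(t)=\eta\min(t,n_i-t)_+,\qquad a_l^2=\frac{\delta\,\theta_i(l)}{Jn_i},\qquad f_k=\frac{mn_i\theta_i(k)}{16}.$$

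The last train gives (iii). In each train, at most $n_i$ entries of $y_k$ and of $g_k$ are nonzero. Summing over the trains and using Lemma 5, we get $|y_k|^2\le\delta$ and $|g_k|^2\le4r^2\delta\eta^2/N^2$. Also, $|\tilde x_k(l)|\le6rn_ia_l/N\le a_l$. This gives (ii), and shows that the last term of $Q$ is $o(N^{-2})$.

It remains to bound $\sum_iQ_i$, where $Q_i=f_j-f_k-\langle g_k,x_j-x_k\rangle$ is computed in train $i$. If $k\le l_{i-1}$, then $Q_i=f_j\ge0$. Suppose $k>l_{i-1}$, and put $h=j-k$ and $H_i=\min(|h|,n_i)$.

Write $w=\mathbf 1_{\{u>0\}}+e$, so that $\sum_t|e(t)|\le2/\eta+n_i\eta$. The indicator contributes $\sum_{t=1}^{|h|}u(t)\ge\eta H_i^2/8$ to $C(0)-C(h)$. The remainder contributes at most $\eta H_i\sum_t|e(t)|$ in absolute value. Thus

$$C(0)-C(h)\ge\eta H_i^2/8-(2+n_i\eta^2)H_i.$$

Moreover, $f_j-f_k$ is at least $-m\theta_i(k)H_i^2/(16n_i)$ if $|h|\ge n_i$, and at least $-mn_iH_i/(16T)$ otherwise. Apply Lemma 5 with $\alpha=\delta/(Jn_i)$ and $\varepsilon=n_i/T$. Since $N/2<k\le N$, we obtain

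$$Q_i\ge m\Big[\frac{\theta_i(k)H_i^2}{16n_i}-C_r\tau_iH_i\Big],\qquad\tau_i=\eta+\frac1{\eta n_i}+\frac{n_i}T,\tag{7}$$

where $C_r$ depends only on $r$. Our choices give $\sum_i\tau_i\le5\delta$.

Let $p$ be the last train with $k>l_{p-1}$; if there is none, then $\sum_iQ_i\ge0$. The negative terms in (7) add up to at most $5C_r\delta mH_p$ in absolute value. There are two cases.

- If $H_p\ge2n_1$, some $i<p$ satisfies $n_i\le H_p\le2n_i$. For this train $\theta_i(k)=1$ and $H_i=n_i$, so its positive term is at least $mH_p/32$. Hence $\sum_iQ_i\ge0$, provided $\delta\le1/(160C_r)$.
- If $H_p<2n_1$, then $\sum_iQ_i\ge-20C_rm/\eta=-O\big(1/(JN^2)\big)$.

This proves (i). ∎

*Proof of Theorem 4.* We add one coordinate to handle the first $k_1$ steps. Choose $0<\mu<\min(1,\Lambda)$ such that the numbers $p_k(\mu)$ are distinct and nonzero. This excludes only countably many values. In the new coordinate, use the unconstrained trajectory and the values of $\mu x^2/2$, from a nonzero starting point.

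By stability, $x_k$ and $v_k$ tend to zero geometrically in this coordinate, and so does $z_k=x_{k+1}+kv_k/r$. Take the starting point so small that $|z_k|,|\tilde x_k|\le\frac12$ for all $k$. This coordinate contributes

$$\tfrac\mu2(1-\mu/\Lambda)(x_j-x_k)^2\ge0$$

to $Q(j,k)$. If $j\ne k$ and either index lies in $\{1,\dots,k_1-1\}$, the contribution exceeds a positive constant independent of $N$.

Form the direct sum of this coordinate with the blocks of Lemmas 6 and 7. For large $N$, (6) holds for every pair. Let $f$ be an interpolating function, and set

$$\mathcal X=\{x:\ |x|\le1,\ \ x(l)\le a_l\text{ for every coordinate of the trains of Lemma 7}\}.$$

On the coordinates of all the trains together, (3) gives $|\tilde x_k|\le\max_i|y_i|+\sum_{i\le N}|g_i|$. The right side is at most $\frac12$ when $b$ and $\delta$ are small constants and $N$ is large. With Lemma 7(ii), this shows that $y_k$ and $\tilde x_k$ lie in $\mathcal X$.

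By construction, $y_k$ is the projection of $z_k$ on the set given by the coordinate inequalities. Since $y_k\in\mathcal X$, it is also the projection on $\mathcal X$. So the prescribed trajectory is the one the algorithm follows.

Finally, $0\in\mathcal X$, $\nabla f(0)=0$ and $f^\star=0$. By convexity and Lemma 7(iii),

$$f(\tilde x_N)\ge f_N-\gamma|g_N|^2\ge\frac c{N\log^3N}-O(N^{-2}),$$

which proves the theorem after decreasing $c$. ∎

## 7 Conclusion

In the worst case over the stated class, Algorithm 1 is accelerated for small steps when $\gamma>\gamma_c$, and no step size restores acceleration when $0<\gamma<\gamma_c$. We have not settled the behavior at $\gamma=\gamma_c$, the logarithmic gap between Theorems 2 and 4, or the rate below $\gamma_c$ on a fixed compact set such as a simplex.
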